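# A Sharp Threshold for Convergence of the Legendre Pseudospectral Method on a Class of State-Constrained Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **The convergence theorem of Kang, Gong and Ross for the Legendre pseudospectral (PS) method with discontinuous controls assumes that the derivatives of the discrete states converge. We examine this assumption for a scalar integrator steered from 1 to 0 in time $T>1$, with $|u|\le1$, $x\ge0$, and a convex $C^2$ running cost $F(x)$ with $F'(0)>0$. The family contains their test problem with a shortened horizon. Under their constraint relaxation, we prove that the assumption holds if $T>\pi/2$. If $1<T<\pi/2$, both the assumption and the conclusion of the theorem fail: the terminal value of the discrete optimal control tends to 1 along half of the orders $N$ and to 0 along the other half. For $T>\pi/2$ we also find the leading errors inside the boundary arc. The control error has sharp order $N^{-3/2}$, while the multipliers oscillate with amplitude of order $N^{-1/2}$.**

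## I. INTRODUCTION

The Legendre PS method [2] replaces the state of an optimal control problem by a polynomial and imposes the constraints at the Legendre-Gauss-Lobatto (LGL) nodes. For feedback linearizable systems, convergence is proved in [5] for continuous controls and by Kang, Gong and Ross [10] for discontinuous ones. Both results are conditional. Assumption 3 of [10] requires the derivatives of the discrete states to be bounded and to converge uniformly away from finitely many interior points. It is not verified there, but a computation on a state-constrained example from [8] suggests that it holds.

Later theory avoids the assumption in other settings. Kang [9] removes it for smoother solutions by adding regularizing constraints, and shows that without bounds a discrete minimizer need not exist. Hager et al. [7] obtain rates for Gauss collocation with control constraints, under coercivity and with continuous optimal controls. Failures of other collocation schemes on nonsmooth problems are exhibited in [1], [14]. Oscillation of LGL costates, related to the singularity of the differentiation matrix, is discussed in [4], [6]. The approximation of a junction by polynomial slack functions is studied in [16]. To our knowledge, Assumption 3 has been neither proved nor disproved for a control that jumps on entering a state constraint.

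In this paper we solve the discretization of [10] for a family of such problems. With the relaxation of [10], the assumption holds when the bang arc occupies less than the fraction $2/\pi$ of the horizon. When it occupies more, the discrete optimal control has a terminal spike of full height for half of all orders. Hence the assumption cannot be deleted from Theorem 3 of [10], even for a linear problem with fixed endpoints, a unique solution and one jump. The cause is an oscillation that starts at the junction and spreads through the multipliers of the state constraint. Its relative size is of order $N^{-1/2}$ inside the boundary arc, but it tends to $\pi/(2T)$ at the last node.

The proofs use interpolation with derivatives prescribed to the left of a node and values to its right. The zero counting is classical in Birkhoff interpolation [12]. The identity in Lemma 2 adapts the device, used by Montgomery and Vaughan [13], of squaring a sum with kernel $1/(t_k-t_i)$.

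## II. THE PROBLEM AND ITS DISCRETIZATION

Let $T>1$, and let $F\in C^2(\mathbb R)$ be convex with $F'(0)>0$. We normalize $F'(0)=1$ and map the horizon $[0,T]$ to $[-1,1]$.

**Problem B:** Minimize $\int_{-1}^1F(x(t))\,dt$ subject to
$$\dot x=\tfrac T2u,\qquad |u|\le1,\qquad x\ge0,\qquad x(-1)=1,\qquad x(1)=0.\tag{1}$$

Put $\tau=2/T-1$. Every feasible state lies above $x^*(t)=\frac T2\max(\tau-t,0)$, so $x^*$ is the unique optimal state. Its control $u^*$ is $-1$ before $\tau$ and $0$ after. Assumptions 1 and 2 of [10], piecewise smoothness and convexity of the constraint set, are satisfied. For $F(x)=x$ and $T\le2$, this is the example of [10] stopped at time $T$.

Let $L_N$ be the Legendre polynomial, $\Lambda=N(N+1)$ and $\omega=(t^2-1)L_N'$, so that $\omega'=\Lambda L_N$. The LGL nodes $t_0<\dots<t_N$ are the zeros of $\omega$. The weights and Lagrange polynomials are
$$w_k=\frac{2}{\Lambda L_N(t_k)^2},\qquad \phi_k(t)=\frac{\omega(t)}{\Lambda L_N(t_k)(t-t_k)}.$$
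Write $\mathcal P_N$ for the real polynomials of degree at most $N$.

**Problem $\mathrm B^N$:** Find $x^N\in\mathcal P_N$, with $u^N=2\dot x^N/T$, that minimizes $\sum_kw_kF(x^N(t_k))$ subject to
$$|u^N(t_k)|\le1+\delta,\quad x^N(t_k)\ge-\delta,\quad |x^N(-1)-1|\le\delta,\quad |x^N(1)|\le\delta\tag{2}$$
for $0\le k\le N$.

We take either $\delta=0$ or $\delta=(N-1)^{-\alpha}$ with a fixed $0<\alpha<1$. The discretization of [10] is the case $\alpha=1/4$. For this problem, Assumption 3 of [10] is the following property.

*Definition 1:* A sequence $x^N$ is *regular* if $x^N(-1)$ converges, $\dot x^N$ is uniformly bounded, and $\dot x^N$ converges to a piecewise $C^1$ function, uniformly outside every neighborhood of its discontinuities. The discontinuities must lie in $(-1,1)$.

Positive constants independent of $N$ are denoted by $C$ and $c$. We use these classical facts from [3], [15].

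**(F1)** The LGL rule is exact in degree $2N-1$. We have $\phi_k'(t_k)=0$ for $0<k<N$, $\phi_N'(1)=\Lambda/4$, and $\sum_k\phi_k^2\le1$ on $[-1,1]$.

**(F2)** On $[-1,1]$, $|L_N|\le\min\{1,CN^{-1/2}(1-t^2)^{-1/4}\}$. The function $\omega/\Lambda$ is $O(N^{-3/2})$, and its integral over any subinterval is $O(N^{-5/2})$. The numbers $(-1)^{N-k}L_N(t_k)$ decrease toward the center and exceed $cN^{-1/2}$. Consequently $w_k\le C/N$, and every sum of consecutive terms $w_kL_N(t_k)$ is $O(N^{-3/2})$.

**(F3)** The gaps between the angles $\arccos t_k$ lie between $c/N$ and $C/N$. On compact subsets of $(-1,1)$,
$$t_{k+1}-t_k\sim w_k\sim\frac\pi N\sqrt{1-t_k^2},\qquad (N+\tfrac12)\arccos t_k=(N-k+\tfrac14)\pi+o(1).$$

**(F4)** $L_N(1-s^2/2N^2)\to J_0(s)$ locally uniformly in $\mathbb C$, where $J_n$ is the Bessel function. Each positive zero $s$ of $J_1$ satisfies $s>3.83$ and $0<|J_0(s)|<0.41$.

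## III. INTERPOLATION RESULTS

For $y\in\mathcal P_N$ put $\beta(y)=-w_0y'(-1)$ and $\sigma(y)=y(-1)-\beta(y)$. If $y,z\in\mathcal P_N$ and $y(1)=0$, exact quadrature of $(yz)'$ gives
$$\sum_{k=1}^Nw_k(y'z+yz')(t_k)=\beta(y)\beta(z)-\sigma(y)\sigma(z).\tag{3}$$
For $0\le j\le N-2$ define $p_j,h_j,\lambda_j\in\mathcal P_N$ by
$$\begin{aligned}
p_j'(t_k)&=-1\quad(0\le k\le j),& p_j(t_k)&=0\quad(k>j),\\
h_j'(t_k)&=0\quad(1\le k\le j),& h_j(t_k)&=0\quad(k>j),\qquad\beta(h_j)=(-1)^j,\\
\lambda_j'(t_k)&=-1\quad(1\le k\le j),& \lambda_j(t_k)&=0\quad(k\ge j).
\end{aligned}\tag{4}$$
Each problem is uniquely solvable, since by Rolle's theorem a homogeneous solution has $N$ critical points and vanishes at $1$. Set
$$b_j=p_j(-1),\qquad d_j=b_j-b_{j-1},\qquad q_j=\tfrac12(h_j+h_{j-1}),\qquad\varepsilon_j=(-1)^{N-j}.$$

*Lemma 1:* Let $y\in\mathcal P_N$. Suppose $y'=-1$ at $n_1\ge1$ points, and $y'=0$ at $n_2\ge1$ points to their right. Then $n_1+n_2\le N$. If equality holds, $y'$ increases strictly between the two groups, $y'+1$ has no other zero to the left of the second group, $y'$ has no other zero to the right of the first, and all the given zeros are simple.

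*Proof:* The nonzero polynomial $y''$ vanishes in each of the $n_1+n_2-2$ gaps inside the groups. In the case of equality it has no other zero, and the assertions follow. ∎

*Lemma 2:* We have $h_j>0$ on $(-1,t_{j+1})$, $\sigma(h_j)=1$, and
$$h_j(t)^2=\sum_{k\le j}h_j(t_k)^2\phi_k(t)^2.\tag{5}$$

*Proof:* Write $h_j/\omega=\sum_k\xi_k/(t-t_k)$ and $\zeta_k=\sum_{i\ne k}\xi_i/(t_k-t_i)$. Then
$$\frac{h_j^2}{\omega^2}=\sum_k\frac{\xi_k^2}{(t-t_k)^2}+\sum_k\frac{2\xi_k\zeta_k}{t-t_k}.$$
At interior nodes, (F1) gives $h_j'(t_k)=\Lambda L_N(t_k)\zeta_k$. Thus $\xi_k\zeta_k=0$ for $k\ge1$. By antisymmetry $\sum_k\xi_k\zeta_k=0$, so $\xi_0\zeta_0=0$ too. This proves (5).

By (5), the real zeros of $h_j$ are simple and lie at nodes. They therefore exclude $t_1,\dots,t_j$. The $N-1$ zeros of $h_j'$ are $t_1,\dots,t_j$ and one point in each gap between $t_{j+1},\dots,t_N$. The sign of $h_j'(-1)$ then gives $h_j'<0$ on $(t_j,t_{j+1}]$, so $h_j>0$ on $(-1,t_{j+1})$.

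Finally, (3) gives $\sigma(h_j)^2=1$. The number $h_j(-1)=\sigma(h_j)+(-1)^j$ is nonnegative, and it is positive for even $j$ because then $h_j'(-1)<0$. Hence $\sigma(h_j)=1$. ∎

In particular $q_j(-1)=1$. For $t>t_j$, (5) becomes
$$h_j=\varepsilon_j\omega A_j,\qquad A_j(t)=\Big(\frac1{2\Lambda}\sum_{k\le j}\frac{w_kh_j(t_k)^2}{(t-t_k)^2}\Big)^{1/2}.\tag{6}$$
The function $A_j$ decreases, and $h_j'(t_k)=\varepsilon_j\Lambda L_N(t_k)A_j(t_k)$ for $k>j$.

*Lemma 3:* For $1\le j\le N-2$ we have $b_j=\int_{-1}^1h_j$, $d_j>0$, and
$$p_j=p_{j-1}+d_jq_j,\qquad\lambda_j=p_{j-1}+\tfrac12d_jh_{j-1}.\tag{7}$$
The polynomial $p_j$ is nonnegative at the nodes. For $t>t_j$, $p_j=\varepsilon_j\omega P_j$ with $P_j>0$, the ratio $P_j/P_{j-1}$ decreases, and
$$P_j+P_{j-1}=\tfrac12d_j(A_j-A_{j-1}).\tag{8}$$

*Proof:* Applying (3) to $p_j,h_j$ gives $b_j=\sum_kw_kh_j(t_k)$. By (4), $\lambda_j=p_j+\gamma h_j=p_{j-1}+\gamma'h_{j-1}$ for some constants. Applying $\beta$ and then $\sigma$ gives $\gamma'=-\gamma=d_j/2$, which is (7).

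Lemma 1 applies with equality to $p_j$, also when $j=0$. So $p_j(t_j)>0$, and the only zeros of $p_j$ beyond $t_j$ are simple zeros at the nodes. This yields $d_j>0$, $P_j>0$ and (8). Nonnegativity follows from (7) and $p_0=w_0h_0$.

Suppose $P_j/P_{j-1}$ takes a value $\gamma$ twice. Then $(p_j+\gamma p_{j-1})/(1+\gamma)$ has two further zeros beyond $t_j$, where a further zero at a node means a double zero. This contradicts Lemma 1 with $n_1=j$ and $n_2=N-j+1$. The ratio is thus monotone, and it decreases because it has a pole at $t_j$. ∎

From now on $N$ is large and $j=j(N)$ satisfies $t_j\to\tau$. The proofs apply to every subsequence and every $\tau\in(-1,1)$, so the estimates are uniform for $t_j$ in compact subsets of $(-1,1)$. By (F3), $|t_k-t_j|$ is comparable to $|k-j|/N$.

*Lemma 4:* We have
$$|h_j|\le C\ \text{ on }[-1,1],\qquad A_j(t)\le CN^{-1}(t-t_j)^{-1/2}\ \text{ for }t\ge t_{j+1}.\tag{9}$$
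For $k\le j$ and $n=j+1-k$,
$$w_k(h_j(t_k)-1)^2\le\frac C{Nn},\qquad|q_j(t_k)-1|\le\frac Cn.\tag{10}$$
Moreover, each of
$$\sum_{i\le k}w_i(h_j(t_i)-1),\quad S_k:=\sum_{i\le k}w_i(h_j^2-h_{j-1}^2)(t_i),\quad\int_{-1}^{t_k}(h_j-1),\quad\int_{t_{j+n}}^1h_j\tag{11}$$
is $O(N^{-1}n^{-1/2})$, the last for $1\le n\le N-j$.

*Proof:* Quadrature of $h_j'$ gives $\sum_{k>j}w_kh_j'(t_k)=-1$. By (6), (F2) and Abel summation, $1\le CN^{1/2}A_j(t_{j+1})$. Thus $|h_j'(t_{j+1})|\ge cN$, and likewise for $j-1$. Applying (3) to $h_j,h_{j-1}$ gives $w_jh_j(t_j)h_{j-1}'(t_j)=-2$. Hence $h_j(t_j)\le C$.

Expand $h_j'/\omega$ in partial fractions. Its residues sum to zero, so $\sum_{k>j}A_j(t_k)=\frac12$, and
$$h_j'=\varepsilon_jL_N'\rho_j,\qquad\rho_j(t)=\frac{1-t}2+\sum_{k>j}A_j(t_k)\frac{1-t^2}{t_k-t}.\tag{12}$$
Here $\rho_j(-1)=1$ and $\rho_j'(t)=\sum_{k>j}A_j(t_k)(1-t_k^2)(t_k-t)^{-2}$. So $\rho_j$ and all its derivatives are positive on $[-1,t_{j+1})$. Integration by parts gives
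$$h_j(t)=1+\varepsilon_jL_N(t)\rho_j(t)-\varepsilon_j\int_{-1}^tL_N\rho_j'.\tag{13}$$
Integrating (12) over $[t_j,t_{j+1}]$ shows that $\rho_j(t_j)|L_N(t_j)|\le h_j(t_j)$, so $\rho_j(t_j)\le C\sqrt N$. Also $\rho_j((t_j-1)/2)\le C$. Splitting the interval at $(t_j-1)/2$ and using (F2) in (13), we find that $h_j$ is bounded at the nodes. Now (5), (F1) and (6) give (9).

Substitution of (9) into (12) gives $\rho_j(t_k)\le C(N/n)^{1/2}$ and $\rho_j''(t_k)\le C(N/n)^{5/2}$. At $t=t_k$, the integral in (13) equals $-\int_{-1}^{t_k}\rho_j''\omega/\Lambda$. The second mean value theorem and (F2) therefore yield
$$h_j(t_k)=1+\varepsilon_jL_N(t_k)\rho_j(t_k)+O(n^{-5/2}).\tag{14}$$
This proves the first bound in (10) and, by Abel summation, the first in (11).

By (8), the numbers $(A_j-A_{j-1})(t_i)$, $i>j$, are positive. Their sum is $A_{j-1}(t_j)\le CN^{-1/2}$. Hence
$$|\rho_j(t)-\rho_{j-1}(t)|\le CN^{-1/2}\frac{1-t^2}{t_j-t}\qquad(-1\le t<t_j).$$
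With (14) and (F2), this gives the second bound in (10); for $k=j$ use (9). Next,
$$h_j^2-h_{j-1}^2=2(h_j-h_{j-1})+2(q_j-1)(h_j-h_{j-1}).$$
By (10), the last term at $t_k$, multiplied by $w_k$, is $O(N^{-1}n^{-3/2})$. This bounds $S_k$.

By (13), the third quantity in (11) is $\varepsilon_j\int_{-1}^{t_k}L_N[\rho_j-(t_k-t)\rho_j']\,dt$. The bracket has total variation at most $3\rho_j(t_k)$, so integration by parts and (F2) give the bound. For the fourth quantity, apply the second mean value theorem to $\omega A_j$ and use (F2) and (9). ∎

*Lemma 5:* There is an entire function $H$ such that $h_j(t_j+w_js)\to H(s)$ locally uniformly. At integers, $H(n)>0$ for $n\le0$, and $H(n)\to1$ as $n\to-\infty$. For $n\ge1$, $|H'(n)|$ decreases strictly to zero and is at least $c/n$. Furthermore, for a constant $\kappa$,
$$b_j=1+t_j+\kappa w_j+o(1/N),\qquad d_j\sim w_j,\tag{15}$$
$$\lambda_j(t_k)\ge p_{j-1}(t_k)\ge c(t_j-t_k)\qquad(k<j).\tag{16}$$

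*Proof:* By (9) and Bernstein's growth inequality, $|h_j(\cos\zeta)|\le Ce^{N|\operatorname{Im}\zeta|}$. The rescaled polynomials thus form a normal family. Every limit lies in the linear space of real entire functions $G$ with
$$G(s)=O(e^{\pi|\operatorname{Im}s|}),\qquad G(n)=0\ (n\ge1),\qquad G'(n)=0\ (n\le0).$$
For such $G$, the function
$$\frac{\pi^2G(s)^2}{\sin^2\pi s}-\sum_{i\le0}\frac{G(i)^2}{(s-i)^2}$$
is entire. It is bounded outside small discs about the integers, so it is a constant $K$. Letting $s\to+\infty$ through half-integers shows $K\ge0$. At each integer zero $n$ of $G$ we obtain
$$G'(n)^2=K+\sum_{i\le0,\ i\ne n}\frac{G(i)^2}{(n-i)^2}.\tag{17}$$
Thus $G'(1)=0$ forces $G=0$, and the space has dimension at most one. By (10), every limit tends to $1$ along the negative integers. Hence the limit $H$ is unique. Its remaining properties follow from (17), (9) and Lemma 2.

For fixed $n$, (11) and $b_j=\int h_j$ give
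$$\frac{b_j-1-t_j}{w_j}=\int_{-n}^nH(s)\,ds-n+O(n^{-1/2})+o(1).$$
Letting $N$ and then $n$ tend to infinity proves the first part of (15), with $\kappa$ independent of the sequence $j(N)$. Subtracting the same formula for $j-1$ proves the second.

For $k\le i<j$ and $t_i\ge(\tau-1)/2$ we have $q_i(t_k)\ge c$. This follows from (10) when $i-k$ is large, and from the positivity of $H$ otherwise. There are at least $c(j-k)$ such indices, so (7) and (15) give (16). ∎

For $t>\tau$ define
$$U(t)=\frac{\pi(1+\tau)}4\sqrt{\frac{2(1-\tau)}{(1+t)(t-\tau)}},\qquad V(t)=\frac{\pi^3(1-\tau^2)^{3/2}}{32\,(t-\tau)^2\,U(t)}.\tag{18}$$
Note that $U(1)=\pi/(2T)$. From (7)–(9) we also have
$$|\lambda_j'(t_k)|\le\tfrac12d_j|h_j'(t_k)|\le C|L_N(t_k)|(t_k-t_j)^{-1/2}\qquad(k>j).\tag{19}$$
The right side is bounded, and it tends to zero when both $k-j$ and $N-k$ tend to infinity.

*Lemma 6:* Fix $\eta>0$.

(a) For $k>j$, $|p_j'(t_k)|\le\min\{1-c,\ C/(k-j)\}$. For each fixed $n\ge1$, $\lim|\lambda_j'(t_{j+n})|<1$.

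(b) Uniformly for $t_k\ge\tau+\eta$,
$$\lambda_j'(t_k)=-\varepsilon_jL_N(t_k)\,(U(t_k)+o(1)),\qquad p_j'(t_k)=\frac{\varepsilon_jL_N(t_k)}N\,(V(t_k)+o(1)).\tag{20}$$

(c) $p_j'$ is uniformly bounded on $[-1,1]$ and tends to $u^*$ uniformly for $|t-\tau|\ge\eta$.

*Proof:* By (11) and Lemma 5,
$$S_j/w_j\to\sum_{n\le0}\big(H(n)^2-H(n+1)^2\big)=1.$$
By (10), $\sum_{k\le j}w_k(h_j(t_k)-1)^2\to0$. Insert these facts in (6), using Abel summation and $\sum_k|S_k|=O(N^{-1/2})$ for the difference. Uniformly on $[\tau+\eta,1]$,
$$2\Lambda A_j^2\to\int_{-1}^\tau\frac{ds}{(t-s)^2},\qquad2\Lambda(A_j^2-A_{j-1}^2)\sim\frac{w_j}{(t-\tau)^2}.$$
With (8) and (15), this gives
$$\tfrac12d_j\Lambda A_j\to U,\qquad N\Lambda(P_j+P_{j-1})\to2V.\tag{21}$$
The first formula in (20) follows from (7).

For all $t>t_j$, Abel summation also gives
$$(A_j-A_{j-1})^2\le A_j^2-A_{j-1}^2\le CN^{-3}(t-t_j)^{-2}.$$
Using this in (8) for $t_k\le(1+\tau)/2$, and (21) for the other nodes, we get $|p_j'(t_k)|\le C/(k-j)$.

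Apply (8) at $t_{j+n}$ with the indices $j,j-1,\dots,j-M$. This expresses $|p_j'(t_{j+n})|$ as a finite sum of convergent terms plus $O(1/M)$. Hence $a_n=\lim|p_j'(t_{j+n})|$ exists, and
$$a_n+a_{n+1}=\tfrac12\big(|H'(n)|-|H'(n+1)|\big)>0.$$
The monotonicity in Lemma 3 gives $a_na_{n+2}\ge a_{n+1}^2$. So all $a_n$ are positive and $a_{n+1}/a_n$ is nondecreasing. Its limit is $1$, because $a_n$ is bounded and $|H'(n)|\ge c/n$ excludes geometric decay. In particular $a_n\le a_1$.

The condition $\lambda_j'(t_j)=-1$ gives $a_1+\frac12|H'(1)|=1$. Therefore $a_1<1$, and
$$|\lambda_j'(t_{j+n})|\to a_{n+1}+\tfrac12|H'(n+1)|<1\qquad(n\ge1).$$
This proves (a).

Since $P_j/P_{j-1}$ decreases and $a_n/a_{n+1}\to1$, both $P_j/P_{j-1}$ and $P_{j+1}/P_j$ are at most $1+o(1)$ on $[\tau+\eta,1]$. By (21), $P_{j+1}+P_j\sim P_j+P_{j-1}$ there. Hence $P_j\sim P_{j-1}$, which completes (b).

For (c), write
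$$p_j'=-\chi_j+\sum_{k>j}p_j'(t_k)\phi_k,\qquad\chi_j=\sum_{k\le j}\phi_k.$$
Since $\phi_k(t)=\omega(t)w_kL_N(t_k)/(2(t-t_k))$, Abel summation gives $|\chi_j|\le C/(N(t-t_j))$ for $t>t_j$, and $|1-\chi_j|\le C/(N(t_{j+1}-t))$ for $t<t_{j+1}$. Thus $-\chi_j$ has the stated properties. By (a), (F1) and the Cauchy–Schwarz inequality, the remaining sum is bounded, and its terms with $k>j+M$ contribute $O(M^{-1/2})$. Each of its first $M$ terms is $O(1/N)$ for $|t-\tau|\ge\eta$. ∎

The next lemma accounts for a nonlinear running cost.

*Lemma 7:* Let $r_1,\dots,r_j$ satisfy $r_j=0$ and $|r_k-r_{k+1}|\le C/N$. Define $z=Z[r]\in\mathcal P_N$ by $z'(t_k)=-r_k$ for $1\le k\le j$, and $z(t_k)=0$ for $k\ge j$. Then
$$\beta(z)=O(N^{-3/2}),\qquad|z'(t_k)|\le CN^{-3/2}|h_j'(t_k)|\quad(k>j).$$
If also $r_k\ge-C/N$, then $z(t_k)\ge-o(1)(t_j-t_k)$ uniformly for $k<j$.

*Proof:* For $1\le i<j$, let $z_i$ solve the same interpolation problem with data $1$ for $k\le i$ and $0$ for $k>i$. Then $z=\sum_i(r_i-r_{i+1})z_i$. Pair $z_i$ with $h_j$ and with $h_{j-1}$ in (3), and subtract. By (11),
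$$2|\beta(z_i)|=\Big|\sum_{k=1}^iw_k(h_j-h_{j-1})(t_k)\Big|\le CN^{-1}(j-i)^{-1/2}.$$

Lemma 1 applies with equality to $z_i$. It shows that $z_i/h_j$ has the sign $(-1)^{j-i+1}$ on $(t_j,\infty)$. Let $\gamma$ be the value of this ratio at a point that is not a node. Lemma 1 applies with equality to $z_i-\gamma h_j$ as well. So $z_i'(-1)+1$ and $(z_i-\gamma h_j)'(-1)+1$ both have the sign $(-1)^i$. Since $\beta(h_j)=(-1)^j$, this means $|\gamma|<w_0|z_i'(-1)+1|$. By continuity,
$$|z_i'(t_k)|\le(|\beta(z_i)|+w_0)\,|h_j'(t_k)|\qquad(k>j).$$
Summing over $i$ proves the first two bounds.

Now put $r_0=r_1$, and $r_k=0$ for $k>j$. Then
$$z'=-\sum_kr_k\phi_k+\sum_{k>j}z'(t_k)\phi_k+O(\sqrt N)\phi_0.$$
The $r_k$ are values of a function that is uniformly Lipschitz in $\arccos t$ and at least $-C/N$. Jackson's theorem and $\sum_k|\phi_k|\le\sqrt{N+1}$ give $\sum_kr_k\phi_k\ge-CN^{-1/2}$. By (19), $\sum_{k>j}z'(t_k)^2\to0$, so the second sum tends to zero uniformly.

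Finally, $|\phi_0|\le\min\{1,CN^{-3/2}/(1+t)\}$. The mean of this decreasing majorant over $[t_k,t_j]$ is at most its mean over $[-1,t_j]$, which is $O(N^{-3/2}\log N)$. Integrating $z'$ over $[t_k,t_j]$ completes the proof. ∎

The terminal spike has the shape of $\psi=4\phi_N/\Lambda=4(1+t)L_N'/\Lambda^2$. We have $\psi(1)=2w_N$ and $\psi'(1)=1$, and Markov's inequality gives $|\psi'|\le4$. By direct computation and (F4),
$$\psi'(t_k)=\frac{4L_N(t_k)}{\Lambda(t_k-1)}\quad(k<N),\qquad\psi'\Big(1-\frac{s^2}{2N^2}\Big)\to\frac{8J_2(s)}{s^2}.\tag{22}$$
Thus $\psi'(t_k)\to0$ if $N-k\to\infty$, and $|\psi'(t_k)|\le0.23$ for all $k<N$ when $N$ is large.

*Lemma 8:* The polynomials $z\in\mathcal P_N$ with
$$z(-1)=0,\qquad z'(t_k)=0\ \ (k<j),\qquad z(t_k)=0\ \ (j<k<N)\tag{23}$$
are the multiples of one polynomial $X$. It satisfies $X(1)=\psi(1)$ and, uniformly on $[-1,1]$, $X-\psi=O(N^{-3/2})$ and $X'-\psi'=O(N^{-1/2})$.

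*Proof:* Apply Lemma 7 with $r_k=N\psi'(t_k)=O(1/N)$ for $1\le k<j$. Add to $Z[r]/N$ a multiple of $h_j$, with coefficient $O(N^{-5/2})$, so that the sum $g$ has $g'(-1)=-\psi'(-1)$. Then $g(1)=0$, and $g'=O(N^{-3/2})$ at all nodes. By (F1), $g'=O(1/N)$ and $\|g'\|_{L^2}=O(N^{-3/2})$, so $g=O(N^{-3/2})$.

Take $X=\psi+g-g(-1)q_j$. It satisfies (23). The estimates follow since $q_j=O(1)$ by (9), and $q_j'=O(N)$ by (7) and Lemma 6(c).

A solution of (23) that vanishes at $1$ is a multiple of $q_j$, by uniqueness in (4). It is zero because $q_j(-1)=1$. Hence the solution space is one-dimensional. ∎

## IV. CONVERGENCE AND DIVERGENCE RESULTS

Put $b=2/(T(1+\delta))$ and $y=b(x^N+\delta)$. Then $u^N=(1+\delta)y'$, and (2) becomes
$$y(t_k)\ge0,\qquad|y'(t_k)|\le1,\qquad b\le y(-1)\le b+2\delta b,\qquad y(1)\le2\delta b.\tag{24}$$
For large $N$, define $j$, $\theta\in(0,1]$ and $y^0$ by
$$b=(1-\theta)b_{j-1}+\theta b_j,\qquad y^0=(1-\theta)p_{j-1}+\theta p_j.\tag{25}$$
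Since the $b_j$ increase and $b\to1+\tau$, (15) shows that this is possible and that $t_j\to\tau$. By Lemmas 3 and 6(a), $y^0$ is feasible.

*Lemma 9:* For $N$ in an infinite set, let $y$ satisfy (24). Suppose $y'$ is uniformly bounded and
$$y(-1)=b,\qquad y'(t_k)=-1\ \ (k<j),\qquad y(t_k)=0\ \ (j<k<N).$$
For large $N$, $y$ gives the unique solution of Problem $\mathrm B^N$ in each of these cases:

(i) $y(1)=0$, and $T>\pi/2$ or $N-j$ is odd or $\delta=0$;

(ii) $y'(1)=1$, $T<\pi/2$, and $N-j$ is even.

*Proof:* Let $m_k=F'(y(t_k)/b-\delta)$. The hypotheses give $|m_k-m_{k+1}|\le C/N$ and $y(t_j)=O(1/N)$. By convexity, $m_k\ge m_j-C/N$. Also $m_k\to1$ uniformly for $k\ge j$. For $\nu\in[0,1]$ set $\hat m_k=m_k-\nu\psi'(t_k)$ and
$$\lambda=\hat m_j\lambda_j+Z[(\hat m_k-\hat m_j)_k]-\nu\psi.\tag{26}$$
Then $\lambda(t_k)=0$ for $j\le k<N$, and $\lambda(1)=-2\nu w_N$. By (16) and Lemma 7, $\lambda(t_k)\ge c(t_j-t_k)>0$ for $k<j$. Define
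$$\mu_0=m_0+\frac{\sigma(\lambda)}{w_0},\qquad\mu_k=m_k+\lambda'(t_k)\ \ (0<k<N),\qquad\mu_N=m_N+\lambda'(1)+2\nu.$$
Exact quadrature of $(\lambda z)'$ shows that, for all $z\in\mathcal P_N$,
$$\sum_kw_km_kz(t_k)=\sum_kw_k\big[\mu_kz(t_k)+\lambda(t_k)z'(t_k)\big].\tag{27}$$

We now determine the signs of the $\mu_k$. By construction $\mu_k=0$ for $1\le k\le j$. Since $\lambda(-1)\ge c$ and $\beta(\lambda)=O(1/N)$, we have $\mu_0>0$. By (20), uniformly in $\nu$,
$$\mu_N=1-\varepsilon_j\frac\pi{2T}+\nu+o(1).\tag{28}$$
In case (i) take $\nu=0$. Then either $\mu_N>0$, or $\delta=0$ and the terminal value is fixed. In case (ii) choose $\nu=\pi/(2T)-1+o(1)>0$ so that $\mu_N=0$.

For $j<k<N$, Lemma 7 and (19) give
$$\mu_k\ge1-|\lambda_j'(t_k)|-\nu|\psi'(t_k)|+o(1).$$
To prove that all these numbers are positive for large $N$, it suffices to consider three kinds of subsequences.

- If $k-j$ is constant, use Lemma 6(a) and (22).
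- If $k-j$ and $N-k$ both tend to infinity, the right side tends to $1$.
- If $N-k$ is constant, then by (20), (22) and (F4) its lower limit is at least $1-0.41\frac\pi2-0.23(\frac\pi2-1)>0$.

Let $y+z$ be any feasible polynomial. Every term on the right of (27) is nonnegative. By convexity, the cost of $y+z$ exceeds that of $y$ by at least $1/b$ times this sum. Thus $y$ is optimal. Equality forces (23), together with $z(1)=0$ in case (i) or $z'(1)=0$ in case (ii). Lemma 8 then gives $z=0$. ∎

*Theorem 1:* Suppose that $T>\pi/2$ and $\delta=(N-1)^{-\alpha}$ with $0<\alpha<1$, or that $T>1$ and $\delta=0$. Then Problem $\mathrm B^N$ has a unique solution for all large $N$, and the sequence of solutions is regular. The states converge uniformly to $x^*$, and the controls converge to $u^*$ uniformly outside every neighborhood of $\tau$.

*Proof:* By Lemmas 6(c) and 9(i), the solution is given by $y^0$. The assertions follow from Lemma 6(c) and integration. ∎

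Below the threshold, (28) with $\nu=0$ is negative whenever $N-j$ is even. The optimal solution then leaves the state constraint at the last node.

*Theorem 2:* Suppose that $1<T<\pi/2$ and $\delta=(N-1)^{-\alpha}$ with $0<\alpha<1$. There are disjoint sets of integers $\mathcal O$ and $\mathcal E$, each of natural density $1/2$, on which Problem $\mathrm B^N$ has a unique solution, with the following properties.

(a) Along $\mathcal O$, $u^N\to u^*$ uniformly outside every neighborhood of $\tau$. In particular $u^N(1)\to0$.

(b) For $N\in\mathcal E$, $u^N(1)=1+\delta$. Along $\mathcal E$, locally uniformly in $s\ge0$,
$$u^N\Big(1-\frac{s^2}{2N^2}\Big)\to\frac{8J_2(s)}{s^2}.$$

Hence no sequence of discrete optimal solutions indexed by all large $N$ is regular. Its nodal controls do not converge uniformly near $t=1$ to any function, so the conclusion of [10, Theorem 3] fails.

*Proof:* By (15) and (25), $b-1=t_j+(\kappa-1+\theta)w_j+o(1/N)$. Thus (F3) gives
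$$f(N):=\frac{N+1/2}{\pi}\arccos(b-1)=N-j-\theta+\tfrac54-\kappa+o(1).$$
As a function of $\delta$, $\arccos(b-1)$ is analytic at $0$ with nonzero derivative. So $f''(N)$ is asymptotic to a nonzero multiple of $N^{-1-\alpha}$. For each integer $l\ne0$, van der Corput's second derivative test [11] gives
$$\sum_{M<N\le M'}e^{\pi ilf(N)}=O(M^{(1+\alpha)/2})\qquad(M<M'\le2M).$$
By Weyl's criterion, $N-j-\theta$ is uniformly distributed modulo $2$.

Let $\mathcal O$ consist of the large $N$ with $N-j$ odd. Let $\mathcal E$ consist of the large $N$ with $N-j$ even and $N^{-1/4}\le\theta\le1-N^{-1/4}$. Both sets have density $1/2$. Part (a) follows from Lemmas 9(i) and 6(c).

For $N\in\mathcal E$ let $y=y^0+\gamma X$, with $\gamma$ chosen so that $y'(1)=1$. By (20) and Lemma 8, $\gamma\to1$. We check (24).

- For $k<j$, $y'(t_k)=-1$, and (16) gives $y(t_k)\ge c/N-CN^{-3/2}>0$. Also $y(-1)=b$.
- At $k=j$, $y(t_j)\ge c\theta/N-CN^{-3/2}>0$ and $-1+c(1-\theta)-CN^{-1/2}\le y'(t_j)\le CN^{-1/2}$.
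- For $j<k<N$, $y(t_k)=0$. By Lemma 6(a) and (22), $|y'(t_k)|$ is at most $1-c+o(1)$ if $t_k\le(1+\tau)/2$, and at most $0.23+o(1)$ otherwise.
- At $k=N$, $0<y(1)=4\gamma/\Lambda\le2\delta b$.

Thus $y$ is feasible, and Lemma 9(ii) shows that it gives the unique solution. The profile in (b) follows from (22) and Lemmas 6(c) and 8. The last assertion holds because $u^N(1)$ has the two limit points $0$ and $1$. ∎

We next determine the accuracy attained on the boundary arc when the method converges. The multiplier of the constraint $x\ge0$ in Problem B has density $1$ on $(\tau,1)$.

*Theorem 3:* Assume the hypotheses of Theorem 1 and fix $\eta>0$. The constraints $x^N(t_k)\ge-\delta$ have Karush-Kuhn-Tucker multipliers $w_k\mu_k$ such that, uniformly for $\tau+\eta\le t_k<1$,
$$u^N(t_k)=\frac{\varepsilon_jL_N(t_k)}N\big((2\theta-1)V(t_k)+o(1)\big),\tag{29}$$
$$\mu_k=F'(-\delta)-\varepsilon_jL_N(t_k)\big(U(t_k)+o(1)\big).\tag{30}$$
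These multipliers are unique if $\theta<1$. For every nondegenerate compact interval $I\subset(\tau,1)$ and all large $N$,
$$\max_{t_k\in I}|u^N(t_k)-u^*(t_k)|\le CN^{-3/2},\qquad\max_{t_k\in I}|\mu_k-1|\ge cN^{-1/2},\qquad|\mu_{N-1}-\mu_{N-2}|\ge c.$$
If $\delta=(N-1)^{-\alpha}$, the first maximum is also at least $cN^{-3/2}$ on a set of orders of density $1/2$.

*Proof:* Formula (29) follows from (20) and (25). By (27) with $\nu=0$, the numbers $w_k\mu_k$ are multipliers, and (30) follows from (26), (20) and Lemma 7.

If $\theta<1$, the active constraints involve only the $N+1$ functionals $z(-1)$, $z'(t_k)$ for $k<j$, and $z(t_k)$ for $k>j$. They are independent by Lemma 8, which gives uniqueness.

The three bounds follow from (F2) and (F4), since $L_N(t_k)$ alternates in sign. Finally, the uniform distribution proved in Theorem 2 holds for every $T>1$. It gives $|2\theta-1|\ge1/2$ on a set of density $1/2$. ∎

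*Remark 1:* With the terminal state fixed, Theorems 1 and 2 show that the relaxation used in [10] to secure feasibility is what permits the spike. If the terminal condition is deleted, the proof of Theorem 2 also applies with $\delta=0$, provided that $\pi^{-1}\arccos\tau$ is irrational. In that case $f$ is linear with irrational slope.

*Remark 2:* Theorem 2 does not refute forms of the assumption that ask only for a convergent subsequence. We have not decided the relaxed problem at $T=\pi/2$, or the full example of [10], which has two junctions.

To illustrate the constant behind the threshold, take $N=3$ and $j=1$. Solving (4) gives $b_0=1/3$, $b_1=\sqrt5-1$ and $\lambda_1'(1)=-(\sqrt5-1)/2\approx-0.618$. With $1+\tau$ at the midpoint of $[b_0,b_1]$, the limit formula (20) predicts $-\pi(1+\tau)/4\approx-0.616$.
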